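# Koopman-type inversion of stable linear time-varying non-minimum phase systems: the exact number of experiments at polynomial signal-to-noise ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many experiments are needed to learn a feedforward input that makes an unknown linear time-varying non-minimum phase system track a given reference. The system is square and has arbitrary order, known relative degree, positive high-frequency gain and known bounds on its coefficients. It is stable with rate $\alpha$, and its zero dynamics is hyperbolic with at most $k$ unstable modes, whose growth rates lie below $\lambda_1,\dots,\lambda_k$. Experiments repeat the same time variation, measure a disturbed output, and may use feedback and randomization. If their signal-to-noise ratio must be polynomial in the horizon and the inverse accuracy, the worst-case number of experiments is exactly $k+1+\lceil(\lambda_1+\dots+\lambda_k)/\alpha\rceil$. With this many, a Koopman-type operator attains, with high probability, an error proportional to a sufficiently small disturbance bound. With fewer, every method needs an exponentially large ratio to reach polynomially small error on some system of the class.

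## I. INTRODUCTION

A non-minimum phase (NMP) system cannot in general follow a reference exactly with a bounded causal input, because holding the output on the reference excites unstable internal dynamics. Stable inversion resolves this by acting in advance. It is available for nonlinear systems (Devasia et al., 1996), for time-varying systems (Devasia and Paden, 1998) and with finite preview (Zou and Devasia, 1999), but it requires a model. High-gain feedback tracks without a model when the system is minimum phase (Ilchmann et al., 2002). Its extension to NMP systems by Berger (2020) uses knowledge of the unstable internal dynamics.

Data-driven methods replace the model by experiments. For a time-varying system, data taken at one time need not describe another, so the task has to be repeated. Verhaegen and Yu (1995) and Nortmann and Mylvaganam (2020) use ensembles of repetitions whose size grows with the system order. For stabilization of time-invariant systems from state measurements, Hu et al. (2022) showed that learning the unstable subspace can suffice. Related lower bounds are known for unstructured linear equations accessed through matrix-vector products (Dereziński et al., 2026; Halikias et al., 2026).

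Koopman-type inverses express the input linearly in a dictionary of signals. Yan and Devasia (2022) treated minimum phase systems, and Li and Ji (2023) treated stable time-invariant NMP systems of known relative degree. Li and Ji use one experiment per dictionary signal, so their count grows with the required accuracy. Their tracking bound concerns ideal coefficients rather than coefficients fitted to disturbed data. They emphasize economy of data and name time-varying systems as the next problem.

This paper finds the least number of experiments for that problem. Consider stable linear time-varying systems with decay rate $\alpha$ and at most $k$ unstable zero modes with rates below $\lambda_1,\dots,\lambda_k$, as specified in Section III. When experiments may use feedback and have polynomial signal-to-noise ratio, the number is

$$N^*=k+1+\left\lceil\frac{\lambda_1+\dots+\lambda_k}{\alpha}\right\rceil. \tag{1}$$

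It does not depend on the order, the number of channels, the horizon or the accuracy. There are two contributions. First, we construct a Koopman-type operator from $N^*$ disturbed experiments and bound its actual tracking error. Second, we prove that no method can use fewer. To our knowledge, neither an order-independent count nor a matching lower bound was known for this problem.

The formula has a simple interpretation. At each time the data must contain the reference and the $k$ unstable modes, so the volume spanned by the experiments grows at a rate up to $\sum_j\lambda_j$. Each additional experiment can offset at most $\alpha$ of this growth.

Several ideas in the proofs come from elsewhere. The feedback is a classical high-gain design (Khalil and Saberi, 1987). Combining one particular solution with $k$ growing solutions underlies stabilized shooting (Conte, 1966) and non-intrusive shadowing (Ni and Wang, 2017). Removing faster modes in succession follows Benettin et al. (1980). Those algorithms rescale a simulated state at will. An experiment cannot do this, which accounts for the last term of (1). The volume argument is in the spirit of data-rate theorems (Nair and Evans, 2004) and of the dimension formula of Kaplan and Yorke (1979).

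Section II collects preliminaries and Section III states the problem. Section IV proves both bounds, Section V gives an example, and Section VI concludes.

## II. PRELIMINARIES

### A. Notation

The Euclidean norm is $|\cdot|$ and the induced matrix norm is $\|\cdot\|$. For a matrix $W$, $W^\dagger$ is its pseudoinverse and $\operatorname{vol}W=\det(W^TW)^{1/2}$. The orthogonal projection onto a subspace $V$ is $\mathcal P_V$. The letter $C$ denotes positive constants that may change from line to line. They depend only on the parameters $r,p,M,\alpha,\lambda_1,\dots,\lambda_k$ of Section III, and never on the system order.

### B. Exponential dichotomies

A linear equation on $\mathbb R$ with transition matrix $\Psi$ has a *dichotomy with constants $(M,\gamma)$ and index $k$* if there are projections $\Pi(t)$ of rank $k$ such that $\Pi(t)\Psi(t,s)=\Psi(t,s)\Pi(s)$ and

$$\|\Psi(t,s)(I-\Pi(s))\|,\ \ \|\Psi(s,t)\Pi(t)\|\ \le\ Me^{-\gamma(t-s)},\qquad t\ge s. \tag{2}$$

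We use three standard facts (Coppel, 1978; see Popescu, 2006, for (D3) on the whole line).

**(D1)** For bounded forcing $f$ there is a unique bounded solution, and its norm is at most $(2M/\gamma)\sup|f|$. Every solution on $[t_0,t_1]$ satisfies
$$|x(t)|\le Me^{-\gamma(t-t_0)}|x(t_0)|+Me^{-\gamma(t_1-t)}|x(t_1)|+(2M/\gamma)\sup_{[t_0,t_1]}|f|.$$

**(D2)** A block triangular equation with bounded coupling $F$ has a dichotomy if both diagonal blocks do. The indices add. If $G_1,G_2$ are the Green functions of the blocks, the off-diagonal Green function is $\int G_1(t,\tau)F(\tau)G_2(\tau,s)\,d\tau$.

**(D3)** A dichotomy persists, with the same index and constants $(M',\gamma/2)$, under uniformly small perturbations of the coefficient matrix. The admissible size and $M'$ depend only on $(M,\gamma)$.

## III. PROBLEM STATEMENT

Consider a system of relative degree $r\ge1$ in normal form (Ilchmann and Müller, 2007):

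$$
\begin{aligned}
y^{(r)}&=A_1(t)\xi+A_2(t)\eta+\Gamma(t)u,\\
\dot\eta&=A_3(t)y+A_4(t)\eta,\\
z&=y+d.
\end{aligned}\tag{3}
$$

Here $u,y\in\mathbb R^p$ and $\xi=(y,\dots,y^{(r-1)})$. The internal state $\eta$ has any finite dimension, and only $z$ is measured. Write $x=(\xi,\eta)$ and $\dot x=A(t)x+B(t)u$, with transition matrix $\Omega(t,s)$.

Fix $M\ge1$, $\alpha>0$, $k\ge1$ and $\lambda_1\ge\dots\ge\lambda_k>\lambda_{k+1}=0$.

**Assumption 1:** The matrices $A_1,\dots,A_4,\Gamma$ and their derivatives up to order $r$ are continuous and have norm at most $M$. Moreover $\Gamma+\Gamma^T\succeq(2/M)I$.

**Assumption 2:** $\|\Omega(t,s)\|\le Me^{-\alpha(t-s)}$ for $t\ge s$.

**Assumption 3:** For $j=1,\dots,k+1$, the equation $\dot\eta=(A_4-\lambda_jI)\eta$ has a dichotomy with constants $(M,1/M)$ and index at most $j-1$.

**Assumption 4:** The reference $y_d$ is $r$ times continuously differentiable, and $|y_d^{(j)}|\le1$ on $\mathbb R$ for $0\le j\le r$.

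Let $\mathcal S_M$ be the class of systems, of all orders, satisfying Assumptions 1–3. For a time-invariant system, Assumption 3 says that no zero lies on the line $\operatorname{Re}s=\lambda_j$ and that fewer than $j$ lie to its right. By linearity and Assumption 2, a bounded process disturbance adds a bounded signal to the output. Thus $d$ covers both process and measurement disturbances.

A *learner* knows the parameters of the class, the reference and a horizon $T$. It performs $m$ experiments one after another. Each starts from rest, possibly before time $0$, with the same coefficient functions and its own disturbance $d_i$. The input may depend measurably on a random seed, on all earlier records, and causally on the current measurement. Feedback loops are assumed well posed. A final run, also from rest, must then track $y_d$ on $[0,T]$. The task is to minimize $m$.

## IV. MAIN RESULTS

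Part A states the tracking guarantee and prepares its proof. Part B designs the experiments and completes the proof. Part C proves the lower bound.

### A. Koopman-type operator and its performance

**Definition 1:** Let $\Phi(t)=[u_1(t),\dots,u_m(t)]$ collect the inputs applied in the experiments. A time-varying Koopman-type operator produces the feedforward input

$$u(t)=\Phi(t)\mathbf K(t), \tag{4}$$

where $\mathbf K(t)\in\mathbb R^m$ is computed from the records.

The operator of Li and Ji (2023) is the case in which $\mathbf K$ is constant and the $u_i$ are shifts and derivatives of $y_d$.

**Theorem 1:** There is a constant $C$ with the following property. Let $y_d$ satisfy Assumption 4, let $T\ge1$, $0<\varepsilon\le1/C$ and $0<\delta<1$, and put $H=T/(\varepsilon\delta)$. There is a learner with $N^*$ experiments, each of duration at most $T+C\log H$, such that for every system in $\mathcal S_M$ the following holds with probability at least $1-\delta$.

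For all disturbances with $\sup|d_i|\le\varepsilon$, the experiment inputs are bounded by $H^C$. The input (4), switched on no earlier than time $-C\log H$, satisfies

$$\sup|u|\le C,\qquad \sup_{[0,T]}|y-y_d|\le C\varepsilon. \tag{5}$$

The same holds with $k+1$ experiments if $H^C$ is replaced by $H^Ce^{\lambda_1T}$.

*Remark 1:* Taking $\varepsilon$ equal to the disturbance bound gives an error proportional to that bound, although $\mathbf K$ is fitted to disturbed data. The disturbances need not have zero mean and may depend on the learner's random choices.

**Proof.** Put $g=\varepsilon^{-1/r}$. Each experiment has a reference $y_{\rm ref}\in\{0,y_d\}$ and runs the filter

$$\dot x_c=g\big(A_cx_c+B_c(z-y_{\rm ref})/\varepsilon\big),\qquad u=C_cx_c+v, \tag{6}$$

from zero initial state. The signal $v$ is free. We say that *the loop is closed* when $v=0$. The matrix $A_c$ is Hurwitz, and
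$$C_c(sI-A_c)^{-1}B_c=-\kappa_1\frac{(s+1)^{r-1}}{(1+s/\kappa_2)^r}I_p .$$
With $e=y-y_{\rm ref}$, define
$$\chi=(g^re,\ g^{r-1}\dot e,\ \dots,\ ge^{(r-1)},\ x_c),\qquad X=(\chi,\eta).$$
Then

$$\dot X=\mathcal A(t)X+\mathcal B(t)v+\text{terms linear in } y_{\rm ref} \text{ and } d, \tag{7}$$

where $\|\mathcal A\|,\|\mathcal B\|,\|\dot{\mathcal B}\|\le Cg$. Let $\Psi$ be the transition matrix of $\mathcal A$. A solution of $\dot Z=\mathcal AZ$ is called *homogeneous*.

**Lemma 1:** There are constants $\kappa_1,\kappa_2$ and $0<\gamma\le\lambda_k$ such that the following hold for $\varepsilon\le1/C$ and $|d|\le2\varepsilon$.

(a) For $j=1,\dots,k+1$ there are invariant projections $\Pi_j(t)$ of rank at most $j-1$ such that, for $t\ge s$,

$$\|\Psi(t,s)(I-\Pi_j(s))\|\le Ce^{(\lambda_j-\gamma)(t-s)},\qquad \|\Psi(s,t)\Pi_j(t)\|\le Ce^{-(\lambda_j+\gamma)(t-s)}. \tag{8}$$

In particular $\Pi_1=0$, so $\|\Psi(t,s)\|\le Ce^{\lambda_1(t-s)}$.

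(b) For $v=0$, equation (7) has a unique bounded solution $X^b$, and $|X^b|\le C$. Its $\eta$-component is within $C\varepsilon$ of the bounded solution $\eta^*$ of $\dot\eta=A_3y_{\rm ref}+A_4\eta$.

(c) For any input and $t\ge s$,

$$|X(t)|\le C\varepsilon^{-1}\Big(e^{-\alpha(t-s)}|X(s)|+\sup_{[s,t]}|u|+1\Big). \tag{9}$$

The term $1$ is absent if $y_{\rm ref}=d=0$.

**Proof.** First take $g=1$, $d=v=0$ and the system $e^{(r)}=\Gamma u$. Put $\bar e=(d/dt+1)^{r-1}e$, and let $F$ be the filter $(1+s/\kappa_2)^{-r}$. Up to decaying terms proportional to the initial state, $u=-\kappa_1F\bar e$ and
$$\dot{\bar e}=-\kappa_1\Gamma\bar e+\kappa_1\Gamma(I-F)\bar e+F_0\bar e,$$
where $F_0$ is a stable proper filter depending only on $r$.

The transition matrix of $-\kappa_1\Gamma$ is bounded by $e^{-\kappa_1(t-s)/M}$. The impulse response of $(1-F(s))/s$ has $L^1$ norm $r/\kappa_2$. Hence, in the supremum norm on any finite interval and up to initial-state terms,
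$$\|\bar e\|\le M^2\|(I-F)\bar e\|+\frac{C}{\kappa_1}\|\bar e\|,\qquad \|(I-F)\bar e\|\le\frac r{\kappa_2}(\kappa_1M+C)\|\bar e\|.$$
Choose $\kappa_1$ and then $\kappa_2$ to make the loop gain less than $1/2$. It stays below $1$ under a sufficiently slow exponential weight. This loop is therefore exponentially stable, uniformly over admissible $\Gamma$. Let $\mathcal A_0(t)$ be its matrix.

For general $g$ and $v=0$, equation (7) reads

$$
\begin{aligned}
\dot\chi&=g\big[(\mathcal A_0+O(1/g))\chi+EA_2\eta+f\big],\\
\dot\eta&=A_4\eta+A_3y_{\rm ref}+\varepsilon A_3\chi_0 .
\end{aligned}\tag{10}
$$

Here $E$ is a coordinate injection, $\chi_0=e/\varepsilon$, and the forcing satisfies $|f|\le C$. By time rescaling and Gronwall's inequality, the transition matrix of the $\chi$-block is bounded by $Ce^{-g(t-s)/C}$.

Without the term $\varepsilon A_3\chi_0$, the system is triangular. After a shift by $\lambda_j$, it has a dichotomy of index at most $j-1$ by (D2). The constants are independent of $g$, because the coupling is $O(g)$ and the $\chi$-block decays at rate $g/C$. Now (D3) restores the omitted term and proves (a).

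The case $j=k+1$ gives existence and uniqueness in (b). By (10) and (D1),
$$\sup|\chi|\le C(1+\sup|\eta|),\qquad \sup|\eta-\eta^*|\le C\varepsilon\sup|\chi|.$$
These imply the bounds in (b).

For (c), apply Assumption 2 to $x$. The change to the coordinates $X$ costs a factor at most $C/\varepsilon$, and the filter (6) decays faster than rate $2\alpha$. ∎

We next show how to excite the unknown unstable modes. Let $\ell_0=C\log H$, with $C$ large. A *kick* on $[s,s^+]$, where $s^+=s+\ell_0$, is a signal $v_0$ that is constant on each of $H^C$ equal cells and vanishes elsewhere. Its coordinates on the cells are independent and uniform on $[-1,1]$. Its effect is
$$\zeta=\int_s^{s^+}\Psi(s^+,t)\mathcal B(t)v_0(t)\,dt.$$

**Lemma 2:** There is $P=H^C$ such that $|\zeta|\le P$ and the following holds. Fix $j\le k+1$, a time $t$, and $j-1$ independent kicks with effects $\zeta_l$ and end times $s_l^+\le t$. With probability at least $1-1/H$, for all homogeneous solutions satisfying $|Z_l(s_l^+)-\zeta_l|\le1/P$, every $V\in\operatorname{range}\Pi_j(t)$ can be written as
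$$V=\Pi_j(t)\sum_{l<j}\vartheta_lZ_l(t),\qquad|\vartheta_l|\le P|V|.$$

**Proof.** The bound $|\zeta|\le H^C$ follows from (8). Consider one kick and a nonzero vector $\psi_+=\Pi_j(s^+)^T\psi_+$. Put $\psi(\tau)=\Psi(s^+,\tau)^T\psi_+$. By (8), $|\psi_+|\le C|\psi(s)|$.

Let $X$ be the trajectory with $u=y_{\rm ref}=d=0$ and $X(s)=\psi(s)/|\psi(s)|$. It has $v=-C_cx_c$, and $\frac d{d\tau}\langle\psi,X\rangle=\langle\mathcal B^T\psi,v\rangle$. Integrating and using (9) gives
$$|\psi(s)|\le C\varepsilon^{-1}e^{-\alpha\ell_0}|\psi(s)|+C\varepsilon^{-1}\int_s^{s^+}|\mathcal B^T\psi|.$$
The first term on the right is at most $|\psi(s)|/2$, so $\int|\mathcal B^T\psi|\ge\varepsilon|\psi_+|/C$.

The function $\mathcal B^T\psi$ has Lipschitz constant at most $H^C|\psi_+|$. For a sufficiently fine polynomial grid, some coordinate of it therefore has an integral of modulus at least $H^{-C}|\psi_+|$ over some cell. Consequently $\langle\psi_+,\zeta\rangle$ has a density bounded by $H^C/|\psi_+|$.

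Let $k'$ be the rank of $\Pi_j$. We may assume $k'\ge1$, and we use only the first $k'$ kicks. The maps $F_l=\Pi_j(t)\Psi(t,s_l^+)$ are onto $\operatorname{range}\Pi_j(t)$, with right inverses of norm at most $C$ by (8). In an orthonormal basis of this range, define the nonzero multilinear form
$$\Xi(\zeta_1,\dots,\zeta_{k'})=\det[F_1\zeta_1,\dots,F_{k'}\zeta_{k'}].$$
Its norm $\|\Xi\|$ is its maximum modulus on unit vectors.

Substitute the random arguments one at a time. At stage $l$, fix the later arguments at unit vectors that attain the norm of the remaining form. The resulting functional of $\zeta_l$ has that norm and factors through $\Pi_j(s_l^+)$. By the density bound, the substitution reduces the norm by a factor at most $H^C$, except with probability $1/(kH)$. Thus $|\Xi(\zeta_1,\dots,\zeta_{k'})|\ge H^{-C}\|\Xi\|$ with probability at least $1-1/H$.

Since $|\zeta_l|\le H^C$, half of this lower bound survives all perturbations of size $1/P$, if $P$ is a large enough power of $H$. Finally, solve for $\vartheta_l$ by Cramer's rule. Each numerator is a value of $\Xi$ in which one argument is a preimage of $V$, so it is at most $H^C\|\Xi\||V|$. ∎

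Lemma 2 remains true when $P$ is increased. We take $P$ larger than a sufficiently large multiple of $\varepsilon^{-2}+e^{\lambda_1\ell_0}$.

### B. Data-driven design of the operator

Let $m=N^*$. Three further parameters are chosen, in this order:

- $\ell\ge\ell_0$ is a large multiple of $\log H$;
- $L$ is a large multiple of $\ell$;
- $R$ is a large power of $H$.

**1) Virtual experiments.** Experiments $1,\dots,m-1$ are *auxiliary* and have $y_{\rm ref}=0$. Experiment $m$ has $y_{\rm ref}=y_d$. During experiment $i$ the learner maintains a combination
$$\tilde X_i=X_i-\sum_{l<i}K_{il}X_l,$$
with all $K_{il}$ initially zero. For fixed coefficients this is a trajectory of the system and filter. The learner knows its input $\tilde u_i$ and its filter state. It can prescribe $\tilde u_i$ by applying $u_i=\tilde u_i+\sum_{l<i}K_{il}u_l$.

An *update* replaces $\tilde X_i$ by $\tilde X_i-\sum\theta_l\tilde X_l$. The sum has at most $k$ terms, all with $l<i$, and $\tilde X_l$ is the combination that was in force in experiment $l$ just before the update time.

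There will be at most $H$ updates, all with $|\theta_l|\le H^{-2}$. By induction $\sum_l|K_{il}|\le1$, so every virtual disturbance is bounded by $2\varepsilon$ and Lemma 1 applies. We extend the recorded disturbances by zero. The bounded solution $X^b$ of a combination is then the same combination of the individual bounded solutions.

An auxiliary experiment either *rests*, with $\tilde u_i=0$, or performs a *run*. A run of size $a$ starts at a time $s$ and uses (6) for the virtual experiment, with $v=av_0$ for a fresh kick $v_0$. Its coefficients stay fixed until it ends. If

$$a\ge P^2\big(|\tilde X_i(s)|+1\big), \tag{11}$$

then variation of constants gives, from $s^+$ until the run ends,

$$\tilde X_i=X^b+aZ,\qquad Z\text{ homogeneous},\qquad|Z(s^+)-\zeta|\le1/P. \tag{12}$$

**2) The schedule.** Choose $0<\alpha'<\alpha$ and rational numbers $\omega_j$ such that

$$1\le\omega_j\le1+\lambda_j/\alpha,\qquad\alpha'(\omega_j-1)>\lambda_j-\gamma\qquad(j\le k). \tag{13}$$

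By (1), $\sum_j\omega_j\le m-1$. Let $I_1,\dots,I_k$ be consecutive half-open intervals of lengths $\omega_1,\dots,\omega_k$, starting at $0$.

Time is divided into slots. In slot $\nu$, *rank $j$* is assigned to experiment
$$i_j(\nu)=1+\big\lfloor\omega_1+\dots+\omega_{j-1}+\{\nu/J\}\,\omega_j\big\rfloor,$$
where braces denote the fractional part and $J$ is an integer. Successive arguments of the floor differ by at least $1$, so $i_1<\dots<i_k\le m-1$. By rationality, we can choose $J$ so that in each period of $J$ slots, experiment $i$ has rank $j$ in exactly the fraction $|I_j\cap[i-1,i)|/\omega_j$ of the slots.

The run sizes start from $a_i(1)=R^{m-i}$ and obey

$$a_i(\nu+1)=\max\{R^{m-i},\ a_i(\nu)e^{\beta_i(\nu)L}\}, \tag{14}$$

where $\beta_i(\nu)=\alpha'(\omega_j-1)$ if $i$ has rank $j$, and $\beta_i(\nu)=-\alpha'$ if it has no rank. The mean of $\beta_i$ over a period is
$$\alpha'\Big(\sum_j|I_j\cap[i-1,i)|-1\Big)\le0.$$
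Therefore $R^{m-i}\le a_i(\nu)\le e^{J\lambda_1L}R^{m-i}$ for all $\nu$.

Each slot consists of $m-1$ *short steps* of length $3\ell$, followed by one *long step* of length $L$. At the beginning of each short step, one auxiliary experiment starts a new run of size $a_i(\nu)$. The resting experiments go first. Those ranked in the previous slot follow in decreasing order of rank, each continuing its old run until its turn. At the beginning of the long step, the experiments with no rank in the current slot end their runs and rest.

Initially all auxiliary experiments rest. The first slot ends at time $0$, and we stop with the first slot that ends after $T+\ell$. There are at most $T+3$ slots.

From the first long step onward, every step $[\tau,\tau']$ has $k$ *available* runs, meaning runs whose kicks end by $\tau-2\ell$ and which last until $\tau'$:

- In a long step, take the ranked runs.
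- In a short step that restarts a resting experiment, take the $k$ old ranked runs.
- In any other short step, all the other $m-2\ge k$ auxiliary experiments qualify.

The schedule is deterministic. Below we apply Lemma 2 at most $(T+3)(m+k)\le\delta H$ times, for kicks and times fixed in advance. We work on the event that all these applications succeed. It has probability at least $1-\delta$ and does not depend on the disturbances.

**3) The auxiliary experiments.** We verify (11) by induction over the slots. In the first slot it follows from (9) and the choice of $R$. Write $\lesssim$ for an inequality up to a factor $e^{C\ell}$, with $C$ independent of $L$ and $R$.

Let $t'$ be the beginning of the long step of slot $\nu$, and abbreviate $a_i=a_i(\nu)$. By (8) and (12), every run started in this slot has $|Z_i(t')|\lesssim1$ and $|\tilde X_i(t')|\lesssim a_i$. Let $s$ be the next restart time of experiment $i$, so that $L\le s-t'\le L+3m\ell$.

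If $i$ rests, (9) gives
$$|\tilde X_i(s)|\lesssim a_ie^{-\alpha L}+1.$$

If $i=i_j$, the runs of lower rank last beyond $s$. Immediately before restarting, experiment $i$ makes the update that minimizes
$$\sup_{[t',s]}\Big|\tilde u_i-\sum_{l<j}\theta_l\tilde u_{i_l}\Big|\qquad\text{subject to}\qquad|\theta_l|\le e^{C_1\ell}a_i/a_{i_l}.$$
Lemma 2 at time $t'$ provides numbers $|\vartheta_l|\lesssim1$ with $\Pi_j(Z_i-\sum\vartheta_lZ_{i_l})=0$. Fix $C_1$ so that $\theta_l=\vartheta_la_i/a_{i_l}$ is feasible. For large $R$, all feasible coefficients are at most $H^{-2}$.

By (8), this choice has cost $\lesssim a_ie^{(\lambda_j-\gamma)L}$. The minimizer has no larger cost, and its state at $t'$ is $\lesssim a_i$ by the constraint. So (9) gives, after the update,
$$|\tilde X_i(s)|\lesssim a_ie^{(\lambda_j-\gamma)L}.$$

In both cases the exponent is strictly smaller than the one in (14), by (13) and $\alpha'<\alpha$. Taking $L/\ell$ and then $R$ large proves (11) for the next slot. All auxiliary virtual inputs are consequently bounded by $H^C$.

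**4) The last experiment.** Number the steps $[\tau_q,\tau_{q+1}]$, $q\ge1$, beginning with the first long step. Thus $\tau_2=0$. Experiment $m$ has zero input until $\tau_1$, and afterwards its virtual loop is always closed. Let $Y_q$ be the combination in force during step $q$.

At $\tau_{q+1}$, take $k$ available runs $\tilde X_l$, of sizes $a_l$, and set $Y_{q+1}=Y_q-\sum\theta_l\tilde X_l$. The coefficients minimize
$$\sup_{[\tau_{q+1}-\ell,\ \tau_{q+1}]}\Big|\tilde u_m-\sum\theta_l\tilde u_l\Big|\qquad\text{subject to}\qquad|\theta_l|\le P^3/a_l .$$
Again $|\theta_l|\le H^{-2}$ for large $R$.

We claim that $|Y_q(\tau_q)|\le P$ for all $q$. For $q=1$ this follows from (9). Suppose it holds for $q$. On step $q$, each feasible combination has the form $Y^b+Z^s+Z^u$. Here $Y^b$ is its bounded solution, and $Z^s,Z^u$ are homogeneous solutions in the kernel and range of $\Pi_{k+1}$. By (8), (12) and the constraint,
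$$|Z^s(\tau_q)|\le CP+CP^4\le P^5 .$$
For large $\ell$, it follows that $|Z^s|\le1$ after time $\tau_q+\ell$.

By Lemma 2 at time $\tau_q$, some feasible combination has $Z^u=0$. The minimal cost is therefore at most $C$. For the minimizer, apply (9) on the last $\ell$ time units of the step, and use (8) to bound $Z^u$ backward in time. This gives
$$|Z^u(\tau_{q+1})|\le C\varepsilon^{-1}\big(1+e^{-\alpha\ell}|Z^u(\tau_{q+1})|\big).$$
Hence $|Z^u(\tau_{q+1})|\le C/\varepsilon$, and $|Y_{q+1}|\le P$ on all of $[\tau_{q+1}-2\ell,\tau_{q+1}]$. This proves the claim. It also bounds $Y_q$ by $CPe^{\lambda_1L}$ during step $q$. Since $\sum_l|K_{il}|\le1$, all physical inputs are at most $H^C$.

Now let $q\ge2$. The loops of $Y_q$ and of the available runs are already closed at time $\tau_q-2\ell$, and $|Y_q|\le P$ there. The decomposition of $Y_{q+1}$ thus extends back to that time, with $|Z^s(\tau_q-2\ell)|\le P^5$. By (8) and the choice of $\ell$, we have $|Z^s|+|Z^u|\le\varepsilon$ on
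$$U_q=[\tau_q-\ell-1,\ \tau_{q+1}-\ell].$$
Let $x_q$ be the system state of $Y_{q+1}$, with output $y_q$ and internal state $\eta_q$. Its input is $\Phi\mathbf K_q$ for a known constant vector $\mathbf K_q$. Lemma 1(b) gives, on $U_q$,

$$|\Phi\mathbf K_q|+|x_q|\le C,\qquad|y_q-y_d|+|\eta_q-\eta^*|\le C\varepsilon. \tag{15}$$

**5) Joining the pieces.** Consecutive intervals $U_q$ overlap in length $1$. On their union, take a subordinate smooth partition of unity $\varphi_q$ whose first $r$ derivatives are bounded by $C$. Define $\mathbf K=\sum_q\varphi_q\mathbf K_q$ there, and $\mathbf K=0$ elsewhere. Then (4) satisfies $|u|\le C$.

Put $\bar x=\sum\varphi_qx_q$, $t_0=-\ell-1$ and $x^*=(y_d,\dots,y_d^{(r-1)},\eta^*)$. Since $\sum\dot\varphi_q=0$, the state of the final run satisfies
$$\bar x(t)-x(t)=\Omega(t,t_0)\bar x(t_0)+\sum_q\int_{t_0}^t\Omega(t,s)\dot\varphi_q(s)\,(x_q-x^*)(s)\,ds.$$
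For $t\ge0$, the first term is at most $C\varepsilon$. So is the contribution of the $\eta$-components, by (15) and Assumption 2.

Let $E_j^T$ extract $y^{(j)}$ from $x$. The remaining contributions to the output are
$$\sum_q\int_{t_0}^tE_0^T\Omega(t,s)E_j\,\dot\varphi_q(s)\,(y_q-y_d)^{(j)}(s)\,ds,\qquad 0\le j<r.$$
We integrate by parts $j$ times. We have $\partial_s^i\Omega(t,s)=\Omega(t,s)N_i(s)$, where $N_0=I$ and $N_{i+1}=\dot N_i-AN_i$. For $i<r$ these matrices are bounded by Assumption 1.

The identities $E_l^TA=E_{l+1}^T$ for $l<r-1$ imply $E_0^TN_i=(-1)^iE_i^T$ for $i<r$. All boundary terms at $s=t$ therefore vanish. Those at $t_0$ vanish because every $\dot\varphi_q$ is zero near $t_0$. The integrals that remain are at most $C\varepsilon$ by (15). The output of $\bar x$ is within $C\varepsilon$ of $y_d$, so (5) follows.

For the last assertion of the theorem, use $k$ auxiliary experiments. Each performs a single run of size $R$, which starts at the beginning and never ends. These runs are available in every step from $\tau_1$ on, and their inputs are at most $H^Ce^{\lambda_1T}$. Steps 4 and 5 apply unchanged. ∎

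### C. No method can use fewer experiments

**Theorem 2:** Let $m<N^*$. There are positive constants $M_0,C,c$, depending only on $r,p,\alpha,\lambda_1,\dots,\lambda_k$, with the following property. Let $M\ge M_0$, let $T\ge C$ be an integer, and let $y_d\equiv(1,0,\dots,0)^T$. For every learner with $m$ experiments, there are a system in $\mathcal S_M$ and fixed disturbances with $\sup|d_i|\le e^{-cT}$ for which the probability that both of the following hold is at most $C/T$:

(i) the inputs of all experiments and of the final run are bounded by $e^{cT}$;

(ii) the final run satisfies $|y-y_d|\le T^{-C}$ on $[0,T]$.

This is true even if the final run is undisturbed and uses feedback. If $m\le k$, it is true with $d_i=0$ and with (i) imposed on the final run only.

**Proof.** It suffices to treat $p=1$, since known decoupled stable channels can be appended.

**1) A random system.** Since $m<N^*$, we have $(m-k-1)\alpha<\sum\lambda_j$. Choose $\beta>\alpha$ and distinct numbers $\mu_j\in(0,\lambda_j)$, different from every $\lambda_l$, such that
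$$\kappa=\sum_{j\le k}\mu_j-(m-k-1)\beta>0.$$
Put $D=\operatorname{diag}(\mu_j)$ and $\rho=e^{-\beta}$, and let $\mathbf 1\in\mathbb R^k$ be the vector of ones. Fix a smooth $\varphi\ge0$ supported in $(0,1)$ with integral $1$.

The internal state consists of $\eta_+\in\mathbb R^k$ and registers $b_0,\dots,b_{T-1}\in\mathbb R^{k+1}$:

$$
\begin{aligned}
y^{(r)}&=A_1\xi+A_+\eta_++u,\\
\dot\eta_+&=D\eta_++\mathbf 1y+\sum_{j=1}^{T-1}\varphi(t-j)e^{\beta(t-j)}\,\Theta_j(b_0,\dots,b_{j-1}),\\
\dot b_l&=-\beta b_l+\varphi(t-l)e^{\beta(l+1-t)}\,(\eta_+,y).
\end{aligned}\tag{16}
$$

When all $\Theta_j=0$, the subsystem $(\xi,\eta_+)$ is controllable. Choose the constant rows $A_1,A_+$ to place its poles to the left of $-2\beta$. The whole system is then triangular, and at most one register is loaded at any time. By (D2), (D3) and Gronwall's inequality, (16) belongs to $\mathcal S_{M_0}$ whenever $\max\|\Theta_j\|$ is below a small constant. Here $M_0$ does not depend on $T$, and from now on constants refer to $M_0$.

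Put $\mathbf q_j=(b_0(j),\dots,b_{j-1}(j))$. On $[j,j+1]$ the sum in (16) equals $\varphi(t-j)\Theta_j\mathbf q_j$. Moreover

$$\mathbf q_{j+1}=(\rho\,\mathbf q_j,\ \mathbf s_j),\qquad\mathbf s_j=\int\varphi(t-j)(\eta_+,y)\,dt. \tag{17}$$

Let $\sigma=e^{-cT}$, or $\sigma=0$ if $m\le k$. In experiment $i$, add to $\dot\eta_+$ the process disturbance $\sigma\sum_j\varphi(t-j)G_j\mathbf e_i$. Here $G_j$ is a $k\times m$ matrix and $\mathbf e_i$ is the $i$th unit vector. Give all the matrices $\bar\Theta_j=[\Theta_j,G_j]$ independent centered Gaussian entries of standard deviation $T^{-2}$.

By the Gaussian tail bound, the event $\mathcal G=\{\max_j\|\bar\Theta_j\|\le1/T\}$ has probability at least $1/2$ for large $T$. On $\mathcal G$ the system lies in $\mathcal S_{M_0}$. The process disturbance is then equivalent to an output disturbance that is independent of the input and bounded by $\sigma$.

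Let $\mathbf q_{ij}$ be the value of $\mathbf q_j$ in the disturbed experiment $i$. Define
$$\bar{\mathbf q}_{ij}=(\mathbf q_{ij},\sigma\mathbf e_i),\qquad Q_j=[\bar{\mathbf q}_{1j},\dots,\bar{\mathbf q}_{mj}],\qquad V_j=\operatorname{range}Q_j .$$
Fix $j$, and condition on the seed and on all $\bar\Theta_l$ with $l\ne j$. Experiment $i$ learns about $\bar\Theta_j$ only through the response $\bar\Theta_j\bar{\mathbf q}_{ij}$. The query $\bar{\mathbf q}_{ij}$ is fixed at time $j$, so it is determined by the responses of the earlier experiments. Likewise, the value of $\mathbf q_j$ in the final run is determined by the $m$ responses.

**2) Tracking requires solving a linear equation.** In the internal dynamics, set $y\equiv f_0$ and replace the $j$th term of the sum by $\varphi(t-j)f$, where $(f_0,f)\in\mathbb R^{k+1}$. For the bounded solution, write $(\mathbf q_j,0)=W_j(f_0,f)$. The matrix $W_j$ does not depend on $\bar\Theta_j$.

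If all $\Theta_l$ vanish, then for $t\le j$
$$\eta_+(t)=-f_0D^{-1}\mathbf 1-e^{D(t-j)}\int e^{-Ds}\varphi(s)\,ds\ f .$$
Hence $\mathbf s_l=F\Lambda^{l-j}(f_0,f)$ for $l<j$, where $\Lambda=\operatorname{diag}(1,e^D)$ and $F$ is a fixed invertible matrix. In this case $W_j$ equals

$$W_j^0=\big(\rho^{\,j-1-l}F\Lambda^{l-j}\big)_{0\le l<j}, \tag{18}$$

followed by $m$ zero rows. The singular values of $W_j^0$ lie in $[1/C,C]$. If $\|\Theta_l\|\le1/T$ for all $l\ne j$, then (D1) gives $\|W_j-W_j^0\|\le C/T$.

On $\mathcal G$, let $\eta^*$ be the bounded solution of the true internal dynamics with $y\equiv1$. Let $\mathbf q_j^*$ be its register vector and put $f=\Theta_j\mathbf q_j^*$. Then
$$(\mathbf q_j^*,0)=W_j(1,f),\qquad f=\bar\Theta_jW_j(1,f).$$

Suppose the final run has input at most $e^{cT}$ and error at most $\varepsilon$, a fixed negative power of $T$. Its state is at most $Ce^{cT}$. For small $c$ and large $T$, (D1) gives $|\eta(j)-\eta^*(j)|\le C\varepsilon$ for $T/4\le j\le3T/4$. Applying $W_j^\dagger$ to the vector $(\mathbf q_j,0)$ of the final run therefore yields an estimate $\hat f$, determined by the $m$ responses, with $|\hat f-f|\le C\varepsilon$.

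**Lemma 3:** Let $\bar\Theta$ have $k$ rows and independent centered Gaussian entries of standard deviation $T^{-2}$. Let $W$ be a fixed matrix with $k+1$ columns and singular values in $[1/C,C]$. Suppose $\bar\Theta$ is applied to $m$ adaptively chosen vectors spanning $V$, and $\hat f$ is a function of the responses. When $\|\bar\Theta\|\le1/T$, let $f$ solve $f=\bar\Theta W(1,f)$. There is $C_2$, depending only on $k$ and $m$, such that for large $T$
$$\Pr\Big(\|\bar\Theta\|\le1/T,\ \ |\hat f-f|\le T^{-C_2},\ \ \|(I-\mathcal P_V)W\|>1/T\Big)\le CT^{-2}.$$

**Proof.** When $\|\bar\Theta\|\le1/T$, the solution $f$ is unique and $|f|\le1$. Let $V^i$ be the span of the first $i$ queries, and put $\Delta_i=\operatorname{dist}(W(1,f),V^i)$.

Given the first $i$ responses, the restriction of $\bar\Theta$ to $(V^i)^\perp$ retains its Gaussian law. This standard fact follows by induction from rotational invariance. For a unit vector $\mathbf n$ and a number $b$ determined by these responses, and for $\Delta>0$ and $0<h\le1$, we claim that

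$$\Pr\big(\|\bar\Theta\|\le1/T,\ \Delta_i\ge\Delta,\ |\langle\mathbf n,f\rangle-b|\le h\big)\le Ch\,(T^2/\Delta)^k. \tag{19}$$

Indeed, consider the set of $f'$ in the unit ball with $\operatorname{dist}(W(1,f'),V^i)\ge\Delta$ and $|\langle\mathbf n,f'\rangle-b|\le h$. It contains an $h$-net of at most $Ch^{1-k}$ points. On the event in (19), some net point satisfies $|f'-\bar\Theta W(1,f')|\le2h$. For each net point, $\bar\Theta W(1,f')$ is conditionally Gaussian with covariance at least $(\Delta/T^2)^2I$. A union bound proves (19).

Set $h_0=1/T$ and $h_{i+1}=T^{-3}(h_i/T^2)^k$. For large $T$ we have $\Delta_0\ge h_0$.

Let $i<m$. The space $V^{i+1}$ is determined by the first $i$ responses. If $\|(I-\mathcal P_V)W\|>1/T$, the same inequality holds for $V^{i+1}$. We can then select, from those responses, a unit vector orthogonal to $V^{i+1}$ whose image $(n_0,\mathbf n_1)$ under $W^T$ has norm at least $1/T$. It gives
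$$\Delta_{i+1}\ge|n_0+\langle\mathbf n_1,f\rangle|.$$
If $|\mathbf n_1|\le1/(4T)$, the right side is at least $1/(2T)\ge h_{i+1}$. Otherwise, $\Delta_{i+1}<h_{i+1}$ confines $f$ to a slab of half-width $4Th_{i+1}$. By (19), the part of the event in the lemma on which $\Delta_i\ge h_i$ and $\Delta_{i+1}<h_{i+1}$ has probability at most $CT^{-2}$.

On the remaining part, $\Delta_m\ge h_m$. Define $C_2$ by $T^{-C_2}=h_{m+1}$, and apply (19) once more, to the first coordinate of $f-\hat f$. ∎

Take $\varepsilon=T^{-C_2-1}$. Apply Lemma 3 for each $j$ under the conditioning of step 1, and sum over $j$. Outside an event of probability $C/T$, success on $\mathcal G$ implies

$$\|(I-\mathcal P_{V_j})W_j^0\|\le C/T\qquad\text{for all }T/4\le j\le3T/4. \tag{20}$$

If $m\le k$ this is impossible, since $\dim V_j\le k$ and all $k+1$ singular values of $W_j^0$ are at least $1/C$. No bound on the experiment inputs has been used so far.

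**3) Volume growth.** Let $m\ge k+1$ and assume (20). Since $\sigma>0$, each $Q_j$ has full column rank. Let $\pi$ be the orthogonal projection that deletes the newest block $\mathbf s_j$ from $\bar{\mathbf q}_{i,j+1}$. By (17),
$$(\pi Q_{j+1})^T(\pi Q_{j+1})\succeq\rho^2Q_j^TQ_j,\qquad\text{so}\qquad\operatorname{vol}(\pi Q_{j+1})\ge\rho^m\operatorname{vol}Q_j .$$

By (18), $\pi W_{j+1}^0=\rho W_j^0\Lambda^{-1}$. Also $\operatorname{vol}W_{j+1}^0\ge\operatorname{vol}W_j^0$, because the former matrix contains all rows of the latter. Thus $\pi$ multiplies volume on $\operatorname{range}W_{j+1}^0$ by at most $\rho^{k+1}e^{-\sum\mu_l}$.

By (20), the same bound holds up to a factor $1+C/T$ on the subspace $\operatorname{range}(\mathcal P_{V_{j+1}}W_{j+1}^0)$ of $V_{j+1}$. The volume factor of a contraction on a space is at most its volume factor on any subspace, as one sees by extending an orthonormal basis. Therefore
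$$\operatorname{vol}(\pi Q_{j+1})\le(1+C/T)\,\rho^{k+1}e^{-\sum\mu_l}\operatorname{vol}Q_{j+1}.$$

The two estimates give $\operatorname{vol}Q_{j+1}\ge e^{\kappa/2}\operatorname{vol}Q_j$ for at least $T/4$ consecutive values of $j$. On the other hand, (i) and Assumption 2 give
$$e^{-cmT}=\sigma^m\le\operatorname{vol}Q_j\le(Ce^{cT})^m .$$
For $c<\kappa/(32m)$ and large $T$, these are incompatible.

In both cases the probability of success given $\mathcal G$ is at most $C/T$. Some realization of the matrices in $\mathcal G$ supplies the required system and disturbances. ∎

**Corollary 1:** $N^*$ is the least number of experiments for which the guarantee of Theorem 1, with experiment inputs bounded by $H^C$, can hold for every $M$.

**Proof.** Theorem 1 gives sufficiency. For necessity, take $\delta=1/2$ and let $\varepsilon$ be a sufficiently high fixed power of $1/T$. For large $T$ we have $H^C\le e^{cT}$ and $e^{-cT}\le\varepsilon$. A learner with $m<N^*$ would then contradict Theorem 2. ∎

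## V. AN EXAMPLE

The system simulated by Li and Ji (2023) has transfer function
$$\frac{(s-1)(s+2)}{(s+\frac12)(s+1)(s^2+2s+2)}.$$
For suitable $M$, Assumptions 1–3 hold with $r=2$, $k=1$, $\lambda_1=1.1$ and $\alpha=0.45$. They continue to hold under all sufficiently small smooth time variations of the normal-form coefficients. Formula (1) gives $N^*=2+\lceil1.1/0.45\rceil=5$.

For the class with these parameters and large $M$, the theorems give the following worst-case picture when the accuracy is a sufficiently high power of $1/T$.

| Experiments | Outcome |
|---|---|
| 0 or 1 | Tracking with a bounded input is impossible, even from exact data |
| 2, 3 or 4 | Tracking is possible, but needs a signal-to-noise ratio exponential in $T$ |
| 5 or more | A ratio polynomial in $T$ suffices |

The simulation of Li and Ji uses 42 open-loop experiments on the time-invariant system. The five experiments here use feedback and cover the whole time-varying class. These counts follow from the theorems; no simulation was performed.

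## VI. CONCLUSIONS

Under Assumptions 1–4, the number of experiments needed to learn a tracking input at polynomial signal-to-noise ratio is determined by the unstable zeros and the decay rate. The reference costs one experiment, an unstable zero mode with rate bound $\lambda$ costs $1+\lambda/\alpha$, and the total is rounded up. Stable zeros cost nothing, however many there are. A Koopman-type operator attains this count from disturbed output data.

The result concerns one reference and a repeatable time variation, and the experiments use high-gain feedback. The exponent in $H^C$ has not been optimized and may be large. The lower bound uses time-varying systems whose order grows with the horizon, so it does not exclude smaller counts for systems known to be time-invariant or of low order. Open-loop experiments and nonlinear systems are not treated.
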